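\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\sg}{\operatorname{sign}}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{The Graphs on Which Meyer's Image Decomposition Is Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite connected graphs on which Meyer's decomposition problem
\[
\inf\left\{J(u)+J^*\left(\frac v\mu\right): f=u+v\right\}
\]
has a unique minimizer for every image $f$. Here $J$ is the total variation of the graph and $J^*$ is its Legendre transform. There are three infinite families and two sporadic graphs: the complete graphs, the complete graphs with one edge removed, the complete graphs of even order with one pendant vertex added, $K_{1,4}$ and $K_{2,3}$. On every other graph, uniqueness fails for an open set of images. On graphs of bounded degree, the set of minimizers for a noisy image has dimension proportional to the number of vertices, except with exponentially small probability. We also determine the graphs on which the Rudin--Osher--Fatemi decomposition always solves Meyer's problem. In contrast to the classification, we show that almost every choice of weights in the total variation gives uniqueness for all images at once. This last result also covers the usual isotropic discretization.
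\end{abstract}

\section{Introduction}
Variational models split an image $f$ into a cartoon $u$ and a texture $v$ by measuring the two parts in different ways. The cartoon is usually measured by its total variation $J$. In the model of Rudin, Osher and Fatemi \cite{rof}, the texture is measured in $L^2$:
\begin{equation}\label{eq:rof}
\inf\left\{J(u)+\frac1{2\mu}\|v\|^2: f=u+v\right\}.
\end{equation}
Meyer \cite{meyer} proposed to measure it by the polar $J^\circ$ of the total variation instead. The constrained form of his model, used by Aujol et al.\ \cite{auj}, requires $J^\circ(v)\le\mu$ and can be written as:
\begin{equation}\label{eq:meyer}
\inf\left\{J(u)+J^*\left(\frac v\mu\right): f=u+v\right\}.
\end{equation}
Problem \eqref{eq:rof} is strictly convex, while Problem \eqref{eq:meyer} is not. After dividing $f$ by $\mu$, we may and will take $\mu=1$ in both.

Awi and Gupta \cite{ag} studied uniqueness in Problem \eqref{eq:meyer} through the problem:
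\begin{equation}\label{eq:main}
\inf\{\rho(f-v)+\rho^*(v): v\in E\}
\end{equation}
where $\rho$ is a semi-norm on a Euclidean space $E$. This is the projection, with respect to $\rho$, onto the dual unit ball of $\rho$. They described nonuniqueness in terms of parallel segments in the boundaries of the two balls, and obtained an explicit criterion for polygonal norms in the plane. They also observed that for the $l^1$-norm the minimizer is always unique, although neither ball is strictly convex.

The polyhedral semi-norm of most interest in imaging is the $l^1$-norm of the gradient. On a graph $G=(V,\mathcal E)$ it is the total variation
\begin{equation}\label{eq:tv}
J(u)=\sum_{xy\in\mathcal E}|u(x)-u(y)|.
\end{equation}
Paths give one-dimensional signals, grids give the anisotropic total variation of images, and other graphs arise when pixels are linked by similarity. In this paper we ask: \emph{for which graphs does $J$ inherit the uniqueness property of the $l^1$-norm?}

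We will answer this question in Theorem \ref{thm:main}. Write $K_n^-$ for the complete graph $K_n$ with one edge removed, and $K_n^+$ for $K_n$ with one new vertex joined to exactly one old vertex. A connected graph with at least two vertices has the property if and only if it belongs to the family
\begin{equation}\label{eq:list}
\U=\{K_n:n\ge2\}\cup\{K_n^-:n\ge3\}\cup\{K_{2k}^+:k\ge2\}\cup\{K_{1,4},\,K_{2,3}\}.
\end{equation}
The answer depends on parity. For instance, the star with four leaves has the property, but the stars with three or five leaves do not. The list stays the same if uniqueness is required only for almost every image.

The proof finds a small obstruction within a bounded distance of every vertex of a graph outside $\U$. We will use this in Theorem \ref{thm:noise}: on a graph of bounded degree with $n$ vertices, such as a pixel grid, a noisy image has a set of minimizers of dimension at least $\kappa n$ with probability at least $1-e^{-\kappa n}$, for some $\kappa>0$ independent of $n$. In Theorem \ref{thm:rof} we will characterize the graphs on which the solution of \eqref{eq:rof} always solves \eqref{eq:meyer}. It follows that Meyer's model defines a single-valued decomposition different from that of \eqref{eq:rof} only on $K_{2k}^+$, $K_{1,4}$ and $K_{2,3}$.

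These failures come from giving the same weight to all the terms of \eqref{eq:tv}. We will show in Theorem \ref{thm:weights} that, for weights outside an algebraic hypersurface, every image has a unique decomposition. That theorem applies to any weighted sum of Euclidean norms of linear maps. In particular, the uniqueness conjectured in \cite{ag} for the isotropic discretization holds after an arbitrarily small change of the pixel weights. Our other main results concern \eqref{eq:tv}, and we do not treat the unweighted isotropic problem.

Let us mention the closest earlier work. The saddle point formulation that we start from was developed for Meyer's model by Kindermann and Osher \cite{ko}. In the continuum, minimizers of Meyer's penalized model need not be unique; see Haddad \cite{haddad}. Dicker and Lin \cite{dl} gave a parallelism condition for the Dantzig selector, another problem with an $l^1$ objective and a dual constraint, and deduced uniqueness for almost every design matrix. Theorem \ref{thm:weights} is in the same spirit, but only one number per term is perturbed and the problem need not be polyhedral. For the use of semialgebraic geometry in genericity statements for convex programs, see \cite{bdl}. Problem \eqref{eq:rof} on graphs is studied by Kirisits et al.\ \cite{kss}, who show that its cartoon minimizes $\sum_x\varphi(u(x))$ under the constraint of \eqref{eq:meyer}, for every convex $\varphi$. Theorem \ref{thm:rof} tells us when it also minimizes $J$. Its proof goes through the minimal subgradient property of Burger et al.\ \cite{bgmec} and Bungert et al.\ \cite{bbcn}. We know of no earlier classification of graphs for Problem \eqref{eq:meyer}.

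\section{Definitions and Notations}
\noindent\textbf{Notations from Convex Analysis:}
\begin{enumerate}[(i)]
\item Let $\rho$ be a semi-norm on a Euclidean space $E$. Its dual unit ball is the compact convex set
\[
D=\{w\in E:\pair wu\le\rho(u)\text{ for all }u\in E\}.
\]
We have $\rho(u)=\max_{w\in D}\pair wu$, and $\rho^*$ equals $0$ on $D$ and $\infty$ elsewhere.
\item For $u\in E$ and $w\in D$ we set
\[
\pd\rho(u)=\{w'\in D:\pair {w'}u=\rho(u)\},\qquad C(w)=\{u'\in E:\pair w{u'}=\rho(u')\}.
\]
The set $C(w)$ is a closed convex cone, and $u\in C(w)$ if and only if $w\in\pd\rho(u)$.
\item The set of minimizers of Problem \eqref{eq:main} is the nonempty convex set
\[
M(f)=\operatorname{argmin}\{\rho(f-v):v\in D\}.
\]
\end{enumerate}
We refer to \cite{roc} for the standard facts of convex analysis used below.

\medskip
\noindent\textbf{Images on Graphs:}
\begin{enumerate}[(i)]
\item Graphs are finite, simple and connected, with at least two vertices. Images belong to $\R^V$, with its usual scalar product and basis $(e_x)_{x\in V}$.
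\item The set of neighbors of $x$ is $N(x)$, and $N[x]=N(x)\cup\{x\}$. For an edge $xy$ we set
\[
\delta(x,y)=\big|N[x]\,\triangle\,N[y]\big|.
\]
Note that $\delta(x,y)\equiv\deg x+\deg y\pmod 2$. Adjacent vertices with $\delta(x,y)=0$ are called \emph{twins}.
\item A \emph{plateau} of $u\in\R^V$ is the vertex set of a connected component of the subgraph induced by a level set $\{u=t\}$.
\item A \emph{flow} $p$ assigns numbers $p(x,y)=-p(y,x)$ to the edges $xy$. Its divergence is $(\di p)(x)=\sum_{y\in N(x)}p(x,y)$, so that
\begin{equation}\label{eq:parts}
\pair{\di p}{u}=\sum_{xy\in\mathcal E}p(x,y)\big(u(x)-u(y)\big).
\end{equation}
The sum of $\di p$ over a set of vertices is the net flow out of that set.
\item A flow is \emph{admissible} if $|p|\le1$ on every edge. It \emph{follows} $u$ if it is admissible and $p(x,y)=1$ on every edge with $u(x)>u(y)$. By \eqref{eq:parts}, the dual unit ball of $J$ is the polytope $D=\{\di p:p\text{ admissible}\}$. Moreover, an admissible flow $p$ satisfies $\di p\in\pd J(u)$ if and only if it follows $u$.
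\end{enumerate}

The following notion will describe the failure of uniqueness.

\begin{dfn}
A \emph{tie} in $G$ is a triple $(u,w,h)$ of elements of $\R^V$ such that $w\in\pd J(u)$ and $h$ is nonzero, is constant on each plateau of $u$, and has sum zero on each plateau of $w$.
\end{dfn}

\section{Optimality Conditions and Generic Weights}
We begin with the saddle point description of the minimizers (compare \cite{ko}). For $w\in D$, let $\Omega_w$ be the closed set $C(w)+\pd\rho(w)$.

\begin{lem}\label{lem:dual}
Let $f\in E$. A point $w\in D$ maximizes $\pair wf-\rho(w)$ over $D$ if and only if $f\in\Omega_w$. For every such point,
\[
M(f)=\{v\in\pd\rho(w):f-v\in C(w)\}.
\]
\end{lem}

\begin{proof}
For $v,w\in D$ we have
\[
\rho(f-v)\ge\pair w{f-v}\ge\pair wf-\rho(w).
\]
The first inequality is an equality exactly when $f-v\in C(w)$, and the second exactly when $v\in\pd\rho(w)$. By the minimax theorem for $\pair w{f-v}$ on $D\times D$, the minimum of the left side equals the maximum of the right side. Hence $v$ and $w$ are both optimal if and only if both equalities hold.
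\end{proof}

\subsection{The Case of Weighted Sums of Euclidean Norms}
Let $A_1,\dots,A_m$ be linear maps from $E$ to Euclidean spaces. For $c\in(0,\infty)^m$ set
\[
\rho_c(u)=\sum_{i=1}^m c_i\|A_iu\|.
\]
Taking the $A_i$ to be the discrete gradients at the pixels gives the weighted isotropic total variation. Taking them to be the differences along the edges gives the total variation of a weighted graph.

We will use four standard facts on semialgebraic sets \cite{bcr,vdd}. A set defined from semialgebraic sets by quantifiers is semialgebraic. A semialgebraic surjection has a semialgebraic section. A semialgebraic map on an open set is $C^1$ on a dense open subset. A semialgebraic subset of $\R^m$ with empty interior lies in the zero set of a nonzero polynomial.

\begin{thm}\label{thm:weights}
There is a nonzero polynomial $\Pi$ on $\R^m$ with the following property. If $c\in(0,\infty)^m$ and $\Pi(c)\ne0$, then Problem \eqref{eq:main} with $\rho=\rho_c$ has a unique minimizer for every $f\in E$.
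\end{thm}

\begin{proof}
For $I\subset\{1,\dots,m\}$ let $L_I=\bigcap_{i\in I}\ker A_i$, with $L_\emptyset=E$. Let $\Sigma_I$ be the semialgebraic set of those $c\in(0,\infty)^m$ for which there exist $w,u_1,u_2$ with
\begin{equation}\label{eq:bad}
w\in L_I\cap\pd\rho_c(u_1)\cap\pd\rho_c(u_2),\qquad u_1-u_2\in L_I^\perp\setminus\{0\}.
\end{equation}

Suppose that $v_1\ne v_2$ are minimizers for some $c$ and $f$. Take $w$ as in Lemma \ref{lem:dual} and let $I=\{i:A_iw=0\}$. Every element of $\pd\rho_c(w)$ has the form $\sum_i c_iA_i^Tq_i$, where $q_i=A_iw/\|A_iw\|$ for $i\notin I$. Hence $v_1-v_2\in L_I^\perp$, and \eqref{eq:bad} holds with $u_j=f-v_j$. Thus $c\in\Sigma_I$. It is therefore enough to show that every $\Sigma_I$ has empty interior.

If not, we can choose a solution $(w(c),u_1(c),u_2(c))$ of \eqref{eq:bad} that is $C^1$ on some nonempty open set $O$. Fix $c^0\in O$ and put $u_j=u_j(c^0)$. Since $w(c)$ lies in the dual unit ball of $\rho_c$, the function
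\[
c\mapsto\rho_c(u_j)-\pair{w(c)}{u_j}
\]
is nonnegative on $O$. It vanishes at $c^0$, so its gradient vanishes there too:
\[
\|A_iu_j\|=\Big\langle\frac{\pd w}{\pd c_i}(c^0),u_j\Big\rangle\qquad(1\le i\le m,\ j=1,2).
\]
The derivatives of $w$ lie in $L_I$ and $u_1-u_2\in L_I^\perp$. Hence $\|A_iu_1\|=\|A_iu_2\|$ for all $i$. On the other hand,
\[
\rho_{c^0}(u_1+u_2)\ge\pair{w(c^0)}{u_1+u_2}=\rho_{c^0}(u_1)+\rho_{c^0}(u_2),
\]
which forces $\|A_iu_1+A_iu_2\|=\|A_iu_1\|+\|A_iu_2\|$ for all $i$. As the norms are Euclidean, $A_iu_1=A_iu_2$ for all $i$. Thus $u_1-u_2\in L_I\cap L_I^\perp=\{0\}$, contrary to \eqref{eq:bad}.
\end{proof}

\subsection{The Case of the Total Variation of a Graph}
From now on, $\rho$ is the total variation \eqref{eq:tv}. The next result is a combinatorial form of the parallel segment criterion of \cite{ag}, strengthened so that it yields an open set of images.

\begin{pro}\label{pro:tie}
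The following claims hold:
\begin{enumerate}[(i)]
\item If $G$ has no tie, then $M(f)$ is a single point for every $f$.
\item Let $(u,w,h)$ be a tie and $L>0$. There is a nonempty open set $U\subset\R^V$ such that, for every $f\in U$, the set $M(f)$ contains two points whose difference is a nonzero multiple of $h$, and $|f(x)-f(y)|>L$ whenever $u(x)\ne u(y)$.
\end{enumerate}
\end{pro}

\begin{proof}
(i) Let $v_1\ne v_2$ belong to $M(f)$, put $u_j=f-v_j$, and take $w$ as in Lemma \ref{lem:dual}. An admissible flow with divergence $w$ follows both $u_1$ and $u_2$. Hence it follows $u=u_1+u_2$, and the differences of $u_1$ and $u_2$ along an edge never have opposite signs. Both $u_j$ are therefore constant on the plateaus of $u$, and so is $h=u_2-u_1=v_1-v_2$. Next, $v_j=\di q_j$ where $q_j$ follows $w$. The flow $q_1-q_2$ vanishes on all edges between distinct plateaus of $w$, so $h$ has sum zero on each of these plateaus. Thus $(u,w,h)$ is a tie.

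(ii) Since plateaus are connected, $h=\di r$ for a flow $r$ that vanishes on the edges between distinct plateaus of $w$. Let $q(x,y)=\sg(w(x)-w(y))$, with $\sg0=0$, and let $v_0=\di q$. Fix $s>0$ so small that $q\pm sr$ follow $w$ and that the differences of $u\pm sh$ along the edges have the same signs as those of $u$. By Lemma \ref{lem:dual}, both points $v_0\pm sh$ belong to $M(u+v_0)$.

For every $f$, the maximum of $\pair{w'}f-t$ on the polyhedron $\{(w',t):w'\in D,\ t\ge J(w')\}$ is attained at a vertex. So finitely many of the closed sets $\Omega_{w'}$ cover $\R^V$. Those among them with nonempty interior still cover $\R^V$, because their union is closed and dense. Choose one of these, $\Omega_{w^*}$, that contains $u+v_0$. By Lemma \ref{lem:dual},
\[
v_0\pm sh\in\pd J(w^*),\qquad u\mp sh\in C(w^*),
\]
and in particular $u\in C(w^*)$. Let $f_1=u_1+v_1$ with $u_1\in C(w^*)$ and $v_1\in\pd J(w^*)$. For $\lambda\ge1$ set
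\[
f=\lambda u+\tfrac12(f_1+v_0),\qquad v_\pm=\tfrac12(v_1+v_0\pm sh).
\]
Then $v_\pm\in\pd J(w^*)$ and
\[
f-v_\pm=(\lambda-\tfrac12)u+\tfrac12(u\mp sh)+\tfrac12u_1\in C(w^*),
\]
so $v_\pm\in M(f)$. We obtain $U$ by letting $f_1$ range over an open ball in $\Omega_{w^*}$ and fixing $\lambda$ large enough.
\end{proof}

\begin{rmk}
For weighted graphs, Theorem \ref{thm:weights} has an explicit counterpart: if the edge weights $c_{xy}$ are linearly independent over $\mathbb Q$, then the minimizer is always unique. Indeed, the proof of claim (i) is unchanged when the bound $1$ on the flows is replaced by $c_{xy}$. The conditions on $h$ in a tie are linear equations with integer coefficients, so $h$ may be taken integer valued. Then
\[
0=\pair wh=\sum_{xy\in\mathcal E}c_{xy}\,\sg\big(u(x)-u(y)\big)\big(h(x)-h(y)\big).
\]
This integer relation is nontrivial, since $h$ is not constant and $u(x)\neq u(y)$ on every edge with $h(x)\ne h(y)$.
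\end{rmk}

\begin{lem}\label{lem:mono}
Let $w\in\pd J(u)$ and let $xy$ be an edge with $u(x)>u(y)$. Then $w(x)-w(y)\ge2-\delta(x,y)$.
\end{lem}

\begin{proof}
Write $w=\di p$, where $p$ follows $u$. The edge $xy$ contributes $2$ to $w(x)-w(y)$. A common neighbor $t$ satisfies $u(t)<u(x)$ or $u(t)>u(y)$. Hence $p(x,t)=1$ or $p(y,t)=-1$, and in both cases $p(x,t)-p(y,t)\ge0$. Each of the $\delta(x,y)$ other neighbors contributes at least $-1$.
\end{proof}

\section{The Projection Problem on a Graph}
\subsection{Graphs where the Minimizer is Unique: The Family $\U$}
Let $(u,w,h)$ be a tie. Then $(-u,-w,h)$ is a tie as well, and $\sum_xh(x)=\pair wh=0$. Directly from the definition, we also have:
\begin{equation}\label{eq:obs}
\text{if a plateau of $w$ is contained in a plateau $P$ of $u$, then $h=0$ on $P$.}
\end{equation}
Call an edge $xy$ \emph{critical} if $w(x)=w(y)$ and $u(x)\ne u(y)$. By \eqref{eq:obs}, $h$ vanishes on every plateau of $w$ that contains no critical edge. In particular, every tie has a critical edge. By Lemma \ref{lem:mono}, a critical edge satisfies $\delta(x,y)\ge2$.

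\begin{lem}\label{lem:good}
No graph in $\U$ has a tie.
\end{lem}

\begin{proof}
We assume that $(u,w,h)$ is a tie and obtain a contradiction in each case.

(i) \emph{The graphs $K_n$ and $K_n^-$.} Here $\delta\le1$ on all edges, so no edge is critical.

(ii) \emph{The graphs $K_{2k}^+$.} Let $t$ be the pendant vertex and $y$ its neighbor. All edges other than $yt$ have $\delta\le1$, so $yt$ is the only critical edge. We may assume that $u(t)>u(y)$, and then $w(y)=w(t)=1$. Let $P$ and $Q$ be the plateaus of $u$ and $w$ containing $y$. We have $Q\setminus\{t\}\subset P$, and $h$ vanishes outside $Q$. If $h(y)=0$, then $h$ vanishes on $Q\setminus\{t\}$, and hence everywhere. So $h$ is nonzero on $P$, which gives $P\subset Q$ and $w=1$ on $P$.

Let $a$ and $b$ be the numbers of vertices of $K_{2k}$ where $u<u(y)$ and $u>u(y)$, respectively. Computing the flow out of $P$, we find $|P|=|P|(a-b)-1$. Thus $|P|=1$ and $a-b=2$. This is impossible, as $a+b=2k-1$ is then odd.

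(iii) \emph{The graph $K_{1,4}$.} Let $y$ be the center and $xy$ a critical edge. We may assume that $w(x)=w(y)=1$. The values of $w$ at the three other leaves lie in $[-1,1]$ and have sum $-2$. None of them can equal $1$, so each of these leaves is a plateau of $w$, and $h$ vanishes there. They cannot all equal $-1$, so one of these leaves has $|w|<1$. That leaf lies in the same plateau of $u$ as $y$. Hence $h(y)=0$, and then $h(x)=0$ too.

(iv) \emph{The graph $K_{2,3}$.} We first normalize the tie. The point $w$ lies in the relative interior of a face of the polytope $D$, and this face is $\pd J(u')$ for some $u'$. It is the image under $\di$ of the box of flows that follow $u'$. So $w=\di p$ for some $p$ in the relative interior of this box, which means that $|p|<1$ on the edges inside the plateaus of $u'$. Since $p$ also follows $u$, the function $u$ is constant on these plateaus. Hence $(u',w,h)$ is a tie, and we replace $u$ by $u'$.

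Let $y,z$ be the vertices of degree three, with $u(y)\ge u(z)$. Call a vertex $x$ of degree two \emph{outer} if $u(x)>u(y)$ or $u(x)<u(z)$, and \emph{inner} otherwise. If $u(x)>u(y)$, then $w(x)=2$ while $w(y),w(z)\le1$; the other outer case is symmetric. So an outer vertex is a plateau of $w$, it lies on no critical edge, and $h$ vanishes there. As a critical edge exists, we have $u(y)>u(z)$ and the number $r$ of inner vertices is positive.

Let $P_y,P_z$ be the plateaus of $u$ containing $y,z$. An inner vertex has $w>0$ if it lies in $P_y$, and $w<0$ if it lies in $P_z$. Otherwise it has $w=0$, and we call it a \emph{middle} vertex. Moreover, $p(y,x)>p(z,x)$ for inner $x$, with equality for outer $x$. Hence $w(y)>w(z)$.

Let $\ell$ be the number of outer vertices with $u<u(z)$ minus the number with $u>u(y)$. The sums of $w$ over $P_y$ and $P_z$ are $\ell+r$ and $\ell-r$. Both are odd, because $\ell\equiv3-r\pmod2$. The identity $\pair wh=0$ becomes
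\begin{equation}\label{eq:k23}
(\ell+r)h(y)+(\ell-r)h(z)=0.
\end{equation}
We have $\ell+r>0$ or $\ell-r<0$. Changing the signs of $u,w$ and exchanging $y,z$ if necessary, we may assume the former.

Suppose that $h(y)\ne0$. By \eqref{eq:obs}, no vertex of $P_y$ is a plateau of $w$ by itself, so $w$ takes only the values $w(y)$ and $w(z)$ on $P_y$. Since its sum there is positive, $w(y)>0$. But then the plateau of $w$ containing $y$ lies in $P_y$, which contradicts \eqref{eq:obs}. Hence $h(y)=0$, and \eqref{eq:k23} gives $h(z)=0$.

Thus $h$ is supported on the middle vertices, and there are at least two of them. This implies $w(y)\ge1$ and $w(z)\le-1$. Every middle vertex is then a plateau of $w$, and $h=0$.
\end{proof}

\subsection{Graphs where the Minimizer is not Unique: Four Configurations}
We will construct ties from data on a small set $S\subset V$. Choose $u$ on $S$, a flow $p$ on the edges inside $S$ that follows $u$, and signs $\eps(t)\in\{-1,1\}$ for $t\notin S$. Extend $u$ so that it is injective on $V\setminus S$, with $u(t)<\min_Su$ if $\eps(t)=1$ and $u(t)>\max_Su$ if $\eps(t)=-1$. Then $p$ extends uniquely to a flow that follows $u$. Its divergence $w\in\pd J(u)$ satisfies
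\begin{equation}\label{eq:ext}
w(x)=\sum_{y\in N(x)\cap S}p(x,y)+\eps\big(N(x)\setminus S\big)\qquad(x\in S),
\end{equation}
where $\eps(X)=\sum_{t\in X}\eps(t)$. By a choice of signs, $\eps(X)$ can be given any of the values $-|X|,-|X|+2,\dots,|X|$.

\begin{lem}\label{lem:conf}
Suppose that $G$ contains one of the following configurations, with the indicated \emph{core} $S$:
\begin{enumerate}[(I)]
\item An edge $xy$ such that $\delta(x,y)$ is even and positive. Here $S=\{x,y\}$.
\item An edge $xy$ such that $\delta(x,y)\ge3$ is odd and $x$ has a twin $x'$. Here $S=\{x,x',y\}$.
\item A vertex $y$ of degree $d\ge3$ with two neighbors $x,x'$ such that $d+\deg x$ and $d+\deg x'$ are odd, neither $xy$ nor $x'y$ lies in a triangle, and either $N(x)\ne N(x')$ or $d+\deg x\ge7$. Here $S=\{x,x',y,z\}$, where $z$ is a third neighbor of $y$.
\item A bridge $yt$ such that the side containing $y$ is a clique of odd order at least three, and a neighbor $z\ne y$ of $t$ such that either $\deg t=2$ and $\deg z$ is odd, or the side containing $t$ is a clique of even order. Here $S=\{x,y,t,z\}$, where $x\neq t$ is a neighbor of $y$.
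\end{enumerate}
Then $G$ has a tie $(u,w,h)$ such that $h$ is supported in $S$ and $u$ takes different values at the ends of every edge not contained in $S$.
\end{lem}

\begin{proof}
We use \eqref{eq:ext} in each case. Signs that are not specified are arbitrary.

(I) Take $u(x)>u(y)$. The common neighbors cancel in $w(x)-w(y)$, which therefore equals $2$ plus a sum of $\delta(x,y)$ signs that we can choose freely. We make it zero and take $h=e_x-e_y$.

(II) Take $u(x)=u(x')>u(y)$ and $p(x,x')=0$. Then $w(x)=w(x')$, and $w(x)-w(y)$ equals $3$ plus a sum of $\delta(x,y)$ free signs. We make it zero and take $h=e_x+e_{x'}-2e_y$.

(III) Take $u(z)=u(y)$. The number $\theta=p(y,z)+\eps(N(y)\setminus S)$ can be given any value in $[2-d,d-2]$. This choice does not affect $w(x)$ or $w(x')$, since neither $x$ nor $x'$ is adjacent to a neighbor of $y$. We will arrange that $w(x)=w(y)=w(x')$ and that $\{x\}$ and $\{x'\}$ are plateaus of $u$. Then we can take $h=e_x-e_{x'}$.

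Suppose first that $N(x)\ne N(x')$. Put $X=N(x)\setminus N(x')$, $X'=N(x')\setminus N(x)$ and $Y=(N(x)\cap N(x'))\setminus\{y\}$. The numbers $|X|$ and $|X'|$ have the same parity, and we may assume that $X\neq\emptyset$. With $u(x)>u(y)>u(x')$ we have
\[
w(x)=1+\eps(X)+\eps(Y),\qquad w(x')=-1+\eps(X')+\eps(Y),\qquad w(y)=\theta.
\]
Choose $\eps(Y)\in\{0,1\}$. Let $(\eps(X),\eps(X'))$ be $(-1,1)$ if $|X|$ is odd and $(-2,0)$ if $|X|$ is even. Then $w(x)=w(x')\in\{-1,0,1\}$, and $\theta$ can be given this value.

Suppose next that $N(x)=N(x')$, and let $m=\deg x$, so that $d+m\ge7$. Take $u(x)=u(x')>u(y)$. Then $w(x)=w(x')$ can be any of $2-m,4-m,\dots,m$, while $w(y)=\theta-2$ can be any point of $[-d,d-4]$. A common value is $-2$ if $d=3$, is $-1$ if $d=4$, and is $0$ or $1$, according to the parity of $m$, if $d\ge5$.

(IV) The set $S$ induces the path $xytz$. Take $u(x)=u(y)>u(t)=u(z)$ and $p(x,y)=p(t,z)=\frac12$. The set $N(x)\setminus S=N(y)\setminus S$ has odd size, and we give it total sign $-1$. The set $N(z)\setminus S$ is disjoint from it and has even size, and we give it total sign $0$. The set $N(t)\setminus S$ is empty or equals $N(z)\setminus S$. By \eqref{eq:ext}, $w=-\frac12$ on $S$, and we take $h=e_x+e_y-e_t-e_z$.
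\end{proof}

\subsection{Characterization of the Graphs with Unique Minimizers}
We now show that the four configurations cannot be avoided outside $\U$. The local form of the statement will be needed in Section \ref{sec:noise}.

\begin{pro}\label{pro:local}
Let $G\notin\U$ and $o\in V$. Then $G$ contains one of the configurations (I)--(IV), with all the vertices of its core within distance $8$ of $o$.
\end{pro}

\begin{proof}
Suppose not. All the vertices considered below lie within distance $8$ of $o$. The absence of (I) and (II) gives two rules for such vertices:
\begin{enumerate}[(a)]
\item Adjacent vertices are twins or have degrees of opposite parity.
\item If $x$ has a twin, then $\delta(x,y)\le1$ for every neighbor $y$ of $x$.
\end{enumerate}

\emph{Step 1: If a vertex $x$ within distance $6$ of $o$ has a twin, then $N[x]$ is a clique of order at least three, joined to the rest of $G$ by exactly one edge.}

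Let $X$ consist of $x$ and its twins, and let $Z=N[x]\setminus X$. The set $Z$ is nonempty because $G$ is not complete. Every $y\in Z$ has $\delta(x,y)=1$ by (b). So all degrees in $Z$ have the same parity, and adjacent vertices of $Z$ are twins by (a). Hence $Z$ induces a disjoint union of cliques.

Suppose there are at least two of these cliques. Then each $y\in Z$ is nonadjacent to some other vertex of $Z$. As $\delta(x,y)=1$, there is exactly one such vertex, and $y$ has no neighbor outside $N[x]$. Thus $Z$ consists of two nonadjacent vertices and $G=K_n^-$, which is excluded.

So $Z$ is a clique of mutual twins, and there is a vertex $t\notin N[x]$ with $N[y]=N[x]\cup\{t\}$ for all $y\in Z$. Since $\delta(y,t)\ge|X|\ge2$, rule (b) shows that $y$ has no twin. Hence $Z=\{y\}$, and $yt$ is the only edge leaving the clique $N[x]$.

\emph{Step 2: No vertex within distance $3$ of $o$ has a twin.}

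Suppose that $x$ is such a vertex with a twin. Let $yt$ be the bridge from Step 1 and let $a=|N[x]|\ge3$. By (a), the number $\delta(y,t)=a+\deg t-2$ is odd. The vertex $t$ has no twin, so all its neighbors have degrees of parity opposite to $\deg t$. There are four cases.
\begin{itemize}
\item If $\deg t=1$, then $a$ is even and $G=K_a^+\in\U$.
\item If $\deg t=2$, then $a$ is odd and the other neighbor of $t$ has odd degree. This is (IV).
\item If $\deg t\ge3$ and $t$ lies in no triangle, let $z\ne y$ be a neighbor of $t$. Then $x\in N(y)\setminus N(z)$, so the vertex $t$ and its neighbors $y,z$ form (III).
\item If $t$ lies in a triangle $tzz'$, then $z$ and $z'$ are twins by (a), and they lie within distance $6$ of $o$. By Step 1, $N[z]$ is a clique of order $b\ge3$ with only one outgoing edge, which must be $ty$. Then $\deg t=b$, so $a+b$ is odd. This is (IV), with the two sides exchanged if necessary.
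\end{itemize}
Each case is a contradiction.

\emph{Step 3: Conclusion.}

By Step 2 and (a), the degrees at the ends of an edge have opposite parity whenever one end is within distance $3$ of $o$. In particular, no vertex within distance $2$ of $o$ lies in a triangle. If all these vertices had degree at most two, their degrees would alternate between one and two, and $G$ would be the path $K_3^-$. So some vertex $y$ within distance $2$ of $o$ has degree $d\ge3$.

As (III) is absent, the neighbors of $y$ all have the same neighborhood, and their common degree $m$ is such that $d+m$ is odd and less than $7$. Hence $(d,m)$ is $(4,1)$ or $(3,2)$. In the first case $G=K_{1,4}$. In the second case the three neighbors of $y$ have one more common neighbor $y'$. It has odd degree and is not adjacent to $y$, so the edges joining it to these three vertices lie in no triangle. If $\deg y'\ge5$, we get (III) at $y'$. Therefore $\deg y'=3$ and $G=K_{2,3}$. In both cases $G\in\U$, a contradiction.
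\end{proof}

\begin{thm}\label{thm:main}
Let $G$ be a finite connected simple graph with at least two vertices, and let $J$ be its total variation. The following statements are equivalent:
\begin{enumerate}[(i)]
\item Problem \eqref{eq:meyer} has a unique minimizer for every $f\in\R^V$.
\item Problem \eqref{eq:meyer} has a unique minimizer for all $f$ in a dense subset of $\R^V$.
\item The graph $G$ is one of $K_n$ $(n\ge2)$, $K_n^-$ $(n\ge3)$, $K_{2k}^+$ $(k\ge2)$, $K_{1,4}$ and $K_{2,3}$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (iii) implies (i) by Lemma \ref{lem:good} and Proposition \ref{pro:tie}(i), and (i) clearly implies (ii). If (iii) fails, then $G$ has a tie by Proposition \ref{pro:local} and Lemma \ref{lem:conf}. Proposition \ref{pro:tie}(ii) then shows that (ii) fails.
\end{proof}

\begin{rmk}
In the language of \cite{ag}, the family $\U$ consists of the graphs for which the dual unit ball $D$ is a Chebyshev set for the norm $J$ on the images of mean zero. For $n\ge6$, it contains two graphs with $n$ vertices if $n$ is even and three if $n$ is odd.
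\end{rmk}

\subsection{Comparison with the Rudin--Osher--Fatemi Model}
The solution of Problem \eqref{eq:rof} with $\mu=1$ is the unique pair $(u,v)$ with $f=u+v$ and $v\in\pd J(u)$. Its texture lies in $D$, so it is feasible for Problem \eqref{eq:meyer}.

\begin{thm}\label{thm:rof}
The solution of Problem \eqref{eq:rof} solves Problem \eqref{eq:meyer} for every $f\in\R^V$ if and only if $\delta(x,y)\le2$ for every edge $xy$.
\end{thm}

\begin{proof}
Suppose that $\delta\le2$ on all edges, and let $(u,v)$ solve \eqref{eq:rof}. Let $w$ be the element of least Euclidean norm in $\pd J(u)$, and write $w=\di p$ where $p$ follows $u$. Then $p$ minimizes $\pair{\di q}w$ among the flows $q$ that follow $u$. By \eqref{eq:parts}, $p(y,x)=1$ on every edge with $u(x)=u(y)$ and $w(x)>w(y)$. Hence $p$ follows $u-sw$ for small $s>0$.

Let $xy$ be an edge with $w(x)>w(y)$. If $u(x)\le u(y)$, then $(u-sw)(y)>(u-sw)(x)$, and Lemma \ref{lem:mono} gives the contradiction $w(y)\ge w(x)$. So $u(x)>u(y)$. Every flow that follows $u$ thus follows $w$, that is, $\pd J(u)\subset\pd J(w)$. (This is the minimal subgradient property of \cite{bgmec,bbcn}.) Now $v\in\pd J(w)$ and $u\in C(w)$, so $v\in M(f)$ by Lemma \ref{lem:dual}.

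Conversely, suppose that $\delta(x,y)\ge3$ for some edge. Using \eqref{eq:ext} with $S=\{x,y\}$, we find an injective $u$ with $u(x)>u(y)$ such that the only element $w=\di p$ of $\pd J(u)$ satisfies $w(x)-w(y)=2-\delta(x,y)<0$. The pair $(u,w)$ solves \eqref{eq:rof} for $f=u+w$. If $w\in M(f)$, then Lemma \ref{lem:dual} gives $w'\in\pd J(u)$ with $w\in\pd J(w')$. Necessarily $w'=w$, so $p$ follows $w$. This is impossible, since $p(x,y)=1$ and $w(x)<w(y)$.
\end{proof}

\begin{cor}
On $K_n$ and $K_n^-$, Problems \eqref{eq:rof} and \eqref{eq:meyer} have the same unique solution for every image. The graphs on which Problem \eqref{eq:meyer} defines a single-valued decomposition different from that of Problem \eqref{eq:rof} are exactly $K_{2k}^+$ $(k\ge2)$, $K_{1,4}$ and $K_{2,3}$.
\end{cor}

\begin{proof}
We have $\delta\le1$ on $K_n$ and $K_n^-$, while the other graphs of $\U$ have an edge with $\delta\ge3$. Apply Theorems \ref{thm:main} and \ref{thm:rof}.
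\end{proof}

\section{Noisy Images}\label{sec:noise}
Theorem \ref{thm:main} leaves open the possibility that the images with several decompositions are rare. On large graphs of bounded degree, the opposite is true.

\begin{thm}\label{thm:noise}
Let $\Delta\ge2$ be an integer and let $B,\sigma>0$. There is $\kappa>0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and $n\ge\Delta+3$ vertices. Let $f=g+\sigma\xi$, where $g\in[-B,B]^V$ is fixed and the $\xi(x)$ are independent standard Gaussian variables. Then
\[
\mathbb P\big(\dim M(f)\ge\kappa n\big)\ge1-e^{-\kappa n}.
\]
\end{thm}

\begin{proof}
We first show that a configuration produces nonuniqueness regardless of the values of the image far from it. Let $S$ be the core of a configuration. Let $T$ be the set of vertices at distance one from $S$, and let $H$ be the connected subgraph induced by the vertices at distance at most two from $S$. The vertices of $S$ have the same neighbors in $H$ as in $G$, and the same configuration occurs in $H$. Apply Lemma \ref{lem:conf} and Proposition \ref{pro:tie}(ii) to $H$, with $L=2\Delta$. We obtain a nonempty open set $U$ of images on $H$ such that, for each of them:
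\begin{itemize}
\item the difference along every edge not contained in $S$ exceeds $2\Delta$ in absolute value;
\item the problem on $H$ has two minimizers that differ on $S$.
\end{itemize}
For a given $\Delta$ there are finitely many pairs $(H,S)$ up to isomorphism, and we fix one set $U$ for each.

We claim that if $f\in\R^V$ and $f|_H\in U$, then $M(f)$ contains two distinct points whose difference is supported in $S\cup T$. Write an admissible flow on $G$ as $q=q'+q''$, where $q'$ is supported on the edges that meet $S$ and $q''$ on the other edges. The terms of $J(f-\di q)$ are of three kinds. The terms of the edges contained in $S$ depend only on $q'$. The terms of the edges disjoint from $S\cup T$ depend only on $q''$. Every other edge $xy$ meets $T$, so it belongs to $H$ and satisfies $|f(x)-f(y)|>2\Delta$. Since $|\di q|\le\Delta$ at every vertex, its term equals
\[
|f(x)-f(y)|-\sg\big(f(x)-f(y)\big)\big(\di q(x)-\di q(y)\big),
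\]
which is affine in $q$. Hence
\[
J(f-\di q)=\Phi(q')+\Psi(q''),
\]
where $\Phi$ collects the terms of the first kind and the part of the terms of the third kind that is linear in $q'$. The constraints on $q'$ and $q''$ are independent, so $q$ is optimal exactly when $q'$ minimizes $\Phi$ and $q''$ minimizes $\Psi$.

The problem on $H$ splits in the same way, with the same function $\Phi$. It has two minimizers that differ on $S$, and $\di q=\di q'$ on $S$. So $\Phi$ has two minimizers with different divergences. Adding the same minimizer of $\Psi$ to both proves the claim.

A graph in $\U$ with maximum degree at most $\Delta$ has at most $\Delta+2$ vertices, so $G\notin\U$. A ball of radius $20$ has at most $\Delta^{21}$ vertices. We can therefore choose vertices $o_1,\dots,o_m$ at mutual distances greater than $20$, with $m\ge n/\Delta^{21}$. Proposition \ref{pro:local} gives a core within distance $8$ of each $o_i$. The associated subgraphs $H_i$ are pairwise disjoint, so the events $\{f|_{H_i}\in U_i\}$ are independent. Each has probability at least some $\eta>0$ that depends only on $\Delta,B,\sigma$, because the $U_i$ come from a finite list of nonempty open sets and $g$ is bounded by $B$.

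By Chernoff's inequality, at least $\eta m/2$ of these events occur, except with probability at most $e^{-\eta m/8}$. By the claim, each event that occurs gives a nonzero difference of two points of $M(f)$. These differences have disjoint supports and are thus linearly independent. The theorem follows with $\kappa=\eta/(8\Delta^{21})$.
\end{proof}

\begin{rmk}
The constant $\kappa$ given by the proof is very small. The theorem describes the behavior as the graph grows, and gives no useful bound for images of a fixed practical size.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{auj} J.-F. Aujol, G. Aubert, L. Blanc-F\'eraud, and A. Chambolle. Image decomposition into a bounded variation component and an oscillating component. \emph{J. Math. Imaging Vision}, 22:71--88, 2005.

\bibitem{ag} R. Awi and R. Gupta. Uniqueness of minimizers for some variational problems arising in image processing. arXiv:1807.10960, 2018.

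\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bdl} J. Bolte, A. Daniilidis, and A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.}, 36:55--70, 2011.

\bibitem{bbcn} L. Bungert, M. Burger, A. Chambolle, and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. \emph{Anal. PDE}, 14:823--860, 2021.

\bibitem{bgmec} M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers. Spectral decompositions using one-homogeneous functionals. \emph{SIAM J. Imaging Sci.}, 9:1374--1408, 2016.

\bibitem{dl} L. Dicker and X. Lin. Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. \emph{Canad. J. Statist.}, 41:23--35, 2013.

\bibitem{haddad} A. Haddad. Texture separation: $BV$--$G$ and $BV$--$L^1$ models. \emph{Multiscale Model. Simul.}, 6:273--286, 2007.

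\bibitem{ko} S. Kindermann and S. Osher. Saddle point formulation for a cartoon-texture decomposition. UCLA CAM Report 05-42, 2005.

\bibitem{kss} C. Kirisits, O. Scherzer, and E. Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. \emph{SIAM J. Imaging Sci.}, 12:1643--1668, 2019.

\bibitem{meyer} Y. Meyer. \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}. University Lecture Series 22, American Mathematical Society, 2001.

\bibitem{roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{rof} L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.

\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
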